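\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\HH{\mathbb H}
\newcommand\ep{\varepsilon}
\newcommand\ph{\varphi}
\newcommand\ba{\mathbf a}
\newcommand\bb{\mathbf b}
\newcommand\hU{\widehat U}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\spn{span}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diag{diag}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}

\title[Wrapping without amalgamation]{Wrapping rigidly convex sets into spectrahedra without amalgamation}
\author{Claude}
\date{Autonomous unpublished manuscript}

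\begin{document}
\begin{abstract}
Let $C(p)\subseteq\R^n$ be the rigidly convex set of a real zero polynomial $p$. Schweighofer deduced from an amalgamation conjecture that, for finitely many given planes, some spectrahedron contains $C(p)$ and agrees with it on these planes.

We prove this without any conjecture whenever no real line on the projective hypersurface of $p$ touches $C(p)$. Arbitrary singularities are allowed, and $C(p)$ need not be a spectrahedron. Under the same hypothesis, and in every degree, the planes can be replaced by generic three-dimensional subspaces.

For an arbitrary $p$, an arbitrary plane $U$ and $\ep>0$, we find a spectrahedron that agrees with $C(p)$ on $U$ and contains $C(p)$ up to a relative error $\ep\dist(\cdot,U)^2$. The exponent two is optimal.
\end{abstract}

\maketitle
\tableofcontents

\section{By way of introduction}

Rigidly convex sets in the plane are spectrahedra by the theorem of Helton and Vinnikov \cite{hv}. The generalized Lax conjecture predicted the same in every dimension. Schweighofer proposed an intermediate goal. Let us say that a rigidly convex set $C(p)\subseteq\R^n$ can be \emph{wrapped along} $W\subseteq\R^n$ if there is a spectrahedron $S$ with
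\[C(p)\subseteq S\qquad\text{and}\qquad S\cap W=C(p)\cap W.\]
His main result \cite[Theorems 8.14 and 8.16]{sch} is that a real zero amalgamation conjecture from \cite{ss1} would allow one to wrap along any finite union of planes, that is, of two-dimensional linear subspaces. He pictures this as tying a parcel with cords. For cubic $p$ he announces, again conditionally, the analog for three-dimensional subspaces, where ribbons take the place of cords \cite[Subsection 8.3]{sch}.

Since then, Kummer and Netzer \cite{kn} have reported a proof that the cones of strictly hyperbolic polynomials are spectrahedral, and Netzer \cite{net} has shown the same for cubic forms in five variables. The generalized Lax conjecture itself has been disproved \cite{ope}. The relaxation from \cite{sch} is developed further in \cite{ss2}. Spectrahedra can trivially be wrapped, so the question now concerns singular polynomials, and above all those whose rigidly convex set is not a spectrahedron. We have found no unconditional wrapping theorem for these in the literature.

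We show that the only possible obstacles to wrapping along planes are real lines on the projective hypersurface of $p$. We call such lines \emph{rulings}. Our results are the following.
\begin{itemize}
\item $C(p)$ can be wrapped along finitely many planes as soon as no ruling meets both $C(p)$ and one of the planes, points at infinity included (Theorem \ref{cords}). Nothing is assumed about singularities. There are non-spectrahedra for which this covers all planes (Example \ref{nonspec}).
\item The same holds for subspaces of any dimension that meet a certain cone $\Sigma$ of codimension at least three only in the origin (Theorem \ref{ribbons}). This gives generic ribbons in every degree (Corollary \ref{generic}). The theorem of \cite{kn} is the special case where $p$ is strictly hyperbolic and the subspace is $\R^n$.
\item For \emph{every} $p$, \emph{every} plane $U$ and every $\ep>0$, some spectrahedron agrees with $C(p)$ on $U$ and contains $x/(1+\ep\dist(x,U)^2)$ for all $x\in C(p)$ (Theorem \ref{secondorder}).
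\end{itemize}
Proposition \ref{sharp} delimits these statements. The error term in the last one cannot be made $o(\dist(x,U)^2)$, and so the hypothesis in the first one cannot simply be dropped. Unlike \cite{sch}, we give no bound on the size of the matrices. We do not know whether generic planes always admit exact wrapping.

Our way of producing a linear matrix inequality follows \cite{kn}. From there come the use of hermitian forms on a complex variety, the gluing of separating functionals at non-real points, and the uniform application of a theorem of Catlin and D'Angelo (Lemma \ref{uniform}). That argument needs smooth real points. We replace the hypersurface by a variety of kernel vectors of nonlinear matrix polynomials, which we call \emph{models}. They have to be singular only along the section in which we are interested. Theorem \ref{linearize} turns models into a pencil, and Sections \ref{sec:cords} and \ref{sec:ribbons} construct models at singular points.

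\subsection{Matrices and spectrahedra}
We write $\ip u{u'}:=u'^*u$ and abbreviate positive semidefinite and positive definite by psd and pd. A matrix polynomial is \emph{hermitian} if its coefficients are. Its derivatives at $a$ are written $DG(a)[\cdot]$ and $D^2G(a)[\cdot,\cdot]$. A \emph{spectrahedron} is the set where a hermitian matrix polynomial of degree at most one is psd. If the constant term is zero, we speak of a \emph{spectrahedral cone}. Real symmetric matrices give the same sets, and the matrix can be chosen to be $I$ at a given interior point \cite[Lemma 8.3]{sch}. Finite intersections of spectrahedra are spectrahedra.

\subsection{Cones}
We set $V:=\R\times\R^n$ and $e:=(1,0)$, and write $V_\C$ for the complexification. For a subspace $U\subseteq\R^n$, let $\hU:=\R\times U$. A \emph{cone} is a set stable under multiplication with nonnegative scalars. It need not be convex. Two cones \emph{meet} if they have a non-zero vector in common.

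\subsection{Real zero polynomials}
A real form $h$ on a subspace of $V$ containing $e$ is \emph{hyperbolic} if $h(e)=1$ and, for each real $y$, all roots $\tau$ of $h(y-\tau e)$ are real. These roots are the \emph{eigenvalues} of $y$, and their sum $\tr y$ is linear in $y$. The vectors without negative eigenvalues form a closed convex cone $K(h)$ with $e$ in its interior \cite{gar}.

Throughout, $p\in\R[x_1,\ldots,x_n]$ is a \emph{real zero polynomial} of degree $d\ge1$ with $p(0)=1$. This means that $h:=t^dp(x/t)$ is hyperbolic on $V$. We put $K:=K(h)$, so that $C(p)=\{x\mid(1,x)\in K\}$.

\section{Rulings}

In this section, $h$ may be any hyperbolic form of degree $d\ge1$.

\subsection{The theorems of Helton-Vinnikov and Rellich}

We use \cite[Theorem 2.2]{hv} in its homogeneous version, see \cite{lpr}.

\begin{thm}[Helton and Vinnikov]\label{hv}
For real vectors $a$ and $\delta$, there is a linear map $L$ from $\spn(e,a,\delta)$ to the hermitian $d\times d$ matrices such that $L(e)=I$ and $h=\det L$ on this span.
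\end{thm}

The eigenvalues of $y$ are then those of $L(y)$. Hence $L(y)\succeq0$ if and only if $y\in K(h)$, and $\|L(y)\|\le c_h\|y\|$ for a constant $c_h$ depending only on $h$. For the next theorem, see \cite[Chapter II, \S6]{kat}.

\begin{thm}[Rellich]\label{rellich}
A real analytic family of hermitian matrices on an open interval has real analytic eigenvalues and a corresponding real analytic orthonormal basis of eigenvectors.
\end{thm}

\subsection{Definition and first consequences}

\begin{df}
A \emph{ruling} of $h$ is a two-dimensional real subspace on which $h$ vanishes.
\end{df}

If $C(p)$ is compact, the rulings that meet $K$ correspond to the affine lines that touch $C(p)$ and on which $p$ vanishes. For smooth points, the next two lemmas are essentially contained in \cite{ns} and \cite[Subsection 2.2]{kn}.

\begin{lem}\label{branch}
Let $a$ and $\delta$ be linearly independent and suppose that they do not span a ruling. Let $\ph$ be a real analytic germ with $\ph(0)=0$ and $h(a+s\delta-\ph(s)e)=0$.
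\begin{enumerate}[(a)]
\item If $\delta\in K(h)$, then $\ph'(0)>0$.
\item If $a\in K(h)$ and $\ph'(0)=0$, then $\ph''(0)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
Theorems \ref{hv} and \ref{rellich} give analytic unit vectors $u(s)$ with $L(a+s\delta)u(s)=\ph(s)u(s)$. Thus $\ph'(s)=u(s)^*L(\delta)u(s)$. Put $u:=u(0)$ and $u':=u'(0)$. We have $L(a)u=0$, and therefore $L(\delta)u\ne0$ since $\spn(a,\delta)$ is no ruling. This proves (a). In (b), differentiation gives $L(a)u'=-L(\delta)u\ne0$. Hence $\ph''(0)=2\re(u'^*L(\delta)u)=-2u'^*L(a)u'<0$.
\end{proof}

\begin{lem}\label{pointed}
\begin{enumerate}[(a)]
\item Let $a$ be a complex zero of $h$ such that $\spn(\re a,\im a)$ is two-dimensional and meets $K(h)$. Then this span is a ruling.
\item Let $y\in K(h)$ with $\tr y\le0$, and let $a$ be a real zero of $h$ such that $a$ and $y$ are linearly independent. Then $\spn(a,y)$ is a ruling.
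\end{enumerate}
\end{lem}

\begin{proof}
(a) After multiplying $a$ by a complex scalar, $\im a\in K(h)$. Take $L$ for $\re a$ and $\im a$, and $u\ne0$ with $L(a)u=0$. The imaginary part of $u^*L(a)u$ is $u^*L(\im a)u$. So $L(\im a)u=0$ and then $L(\re a)u=0$.

(b) All eigenvalues of $y$ vanish, so $L(y)=0$ for the map $L$ belonging to $a$ and $y$.
\end{proof}

\section{From matrix polynomials to pencils}

\subsection{Kernels}

\begin{df}
A \emph{kernel} on $\C^N$ is a scalar or matrix valued function
\[H(u,u')=P(u,\overline{u'})/\ip u{u'}^m\]
where $P$ is a bihomogeneous polynomial of bidegree $(m,m)$. It is \emph{hermitian} if $H(u',u)=H(u,u')^*$. A family of kernels is \emph{continuous} if it can be written with one $m$ and continuous coefficients. A scalar polynomial $P$ is \emph{psd on} $Y\subseteq\C^N$ if all matrices $(P(u_i,\overline{u_j}))_{i,j}$ with $u_i\in Y$ are psd.
\end{df}

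Identities between kernels are understood where the denominators do not vanish. The following is \cite[Theorem 1]{da}, see also \cite{cd}.

\begin{thm}[Catlin and D'Angelo]\label{cd}
Let $H$ be a hermitian matrix kernel with $H(u,u)\succ0$ for all $u\ne0$. Then $\|u\|^{2M}H(u,u)=R(u)^*R(u)$ for some $M$ and some rectangular matrix $R$ of homogeneous polynomials in $u$.
\end{thm}

By polarization, $\ip u{u'}^MH(u,u')=R(u')^*R(u)$. Replacing $R(u)$ by $u\otimes R(u)$ increases $M$ by one. The next lemma is the argument of \cite[Subsection 2.5]{kn}, stated for an arbitrary variety and arbitrary linear forms.

\begin{lem}\label{uniform}
Let $Y\subseteq\C^N$ be the zero set of homogeneous polynomials $f_1,\ldots,f_l$. Let matrices $g_y\in\C^{r\times N}$ and hermitian $r\times r$ kernels $H_y$ depend continuously on $y$ in a compact space $T$, and set
\[F_y(u,u'):=(g_yu')^*H_y(u,u')\,g_yu/\ip u{u'}.\]
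Suppose that for all $y\in T$ and $u\in Y\setminus\{0\}$, we have $F_y(u,u)>0$ or $H_y(u,u)\succ0$. If $M$ is large enough, then $\ip u{u'}^MF_y$ is psd on $Y$ for all $y\in T$.
\end{lem}

\begin{proof}
Adding to $H_y$ the kernel
\[c\,\frac{\ip{g_yu}{g_yu'}I-(g_yu)(g_yu')^*}{\ip u{u'}}+c'\sum_j\frac{f_j(u)\overline{f_j(u')}}{\ip u{u'}^{\deg f_j}}\,I\]
does not change $F_y$ on $Y\times Y$. For $u=u'\in Y$, the first fraction is psd, with null space $\C g_yu$ if $g_yu\ne0$. By hypothesis, $H_y(u,u)$ is pd on its null space, whether $g_yu$ vanishes or not. By compactness, a large $c$ makes $H_y(u,u)$ pd for all $y\in T$ and $u\in Y\setminus\{0\}$. A large $c'$ then does so for all $u\ne0$.

Now the $H_y$ form a compact subset of an open convex set in a finite-dimensional space, namely of the set of kernels of a fixed degree that satisfy the hypothesis of Theorem \ref{cd}. They thus lie in the convex hull of finitely many such kernels. Apply the theorem to these.
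\end{proof}

\subsection{Models}

In the rest of this section, $B\subseteq V$ is a non-zero closed cone and $Z\subseteq V_\C$ is the zero set of some homogeneous polynomials.

\begin{df}
Let $0\ne a\in Z\cap V$. A \emph{model} of $(B,Z)$ at $a$ is a hermitian matrix polynomial $G$ on $V$, homogeneous of odd degree, with the following properties.
\begin{enumerate}[(M1)]
\item $G$ is singular at all points of $Z\cap V$, and psd at all points of $B$ in some neighborhood of $(B\cap Z)\setminus\{0\}$.
\item $v^*DG(a)[y]v>0$ for all non-zero $v\in\ker G(a)$ and all $y\in B\setminus\R a$.
\item If $a\in B$, $\delta\in V\setminus\R a$, $v\ne0$ and $G(a+s\delta)(v+sv_1)=O(s^2)$, then the coefficient of $s^2$ in $(v+sv_1)^*G(a+s\delta)(v+sv_1)$ is negative.
\end{enumerate}
\end{df}

Conditions (M2) and (M3) make sense for any smooth matrix function near $a$, and they are not affected by a positive scalar factor. We will check them as follows.

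\begin{rem}\label{diagonal}
Suppose $G(a+s\delta)=R(s)^*\diag(\ph_i(s))R(s)$ with analytic $\ph_i$ and analytic invertible $R$. Let $v\in\ker G(a)$ and $c:=R(0)v$. Then $c_i\ne0$ implies $\ph_i(0)=0$, and
\[v^*DG(a)[\delta]v=\sum_i\ph_i'(0)|c_i|^2.\]
In the situation of (M3), the vector $c(s):=R(s)(v+sv_1)$ satisfies $\ph_i(s)c_i(s)=O(s^2)$. So $\ph_i'(0)=0$ if $c_i\ne0$, while $\ph_i(s)|c_i(s)|^2=O(s^3)$ if $c_i=0$. The coefficient in (M3) is therefore $\frac12\sum_i\ph_i''(0)|c_i|^2$.
\end{rem}

\subsection{Linearizing models}

\begin{thm}\label{linearize}
Suppose that
\begin{enumerate}[(a)]
\item some linear form is positive on $B\setminus\{0\}$,
\item the convex hull of $B$ does not meet $\spn(\re a,\im a)$ whenever $a\in Z$ and this span is two-dimensional, and
\item $(B,Z)$ has a model at each non-zero point of $Z\cap V$.
\end{enumerate}
Then there is a spectrahedral cone $S\supseteq B$ such that for each non-zero $a\in Z\cap V$, some linear form vanishes at $a$, is nonnegative on $S$ and is positive on $B\setminus\R a$.
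\end{thm}

\begin{proof}
Let $T$ be the set of unit vectors in $B$. For $y\in T$, let $\pi_y$ be the orthogonal projection of $V_\C$ onto $y^\perp$. For a homogeneous hermitian matrix polynomial $G$, set
\[Y_G:=\{(a,v)\mid0\ne a\in Z,\ 0\ne v\in\ker G(a)\}.\]
A kernel in $\ba=(a,v)$ and $\bb=(b,w)$ will mean a sum of products of a kernel in $(a,b)$ and a kernel in $(v,w)$.

A \emph{piece} consists of a $G$ satisfying (M1), scalar kernels $F_y$ depending linearly on $y\in V$, and continuous families $(\chi_y)_{y\in T}$ and $(H_y)_{y\in T}$ of hermitian scalar and matrix kernels. We require that on $Y_G\times Y_G$ and for $y\in T$,
\begin{equation}\label{piece}
F_y(\ba,\bb)=\chi_y(\ba,\bb)\frac{w^*G(y)v}{\ip vw}+\frac{(\pi_yb)^*H_y(\ba,\bb)\,\pi_ya}{\ip ab}.
\end{equation}
We also require that $\chi_y(\ba,\ba)\ge0$, with strict inequality if $a\in\C y$, and that $F_a(\ba,\ba)=0$ for real $a$. The piece is \emph{good} at $\ba\in Y_G$ if for all $y\in T$,
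\begin{equation}\label{good}
F_y(\ba,\ba)>0\ \text{ if }a\notin\C y,\qquad H_y(\ba,\ba)\text{ is pd on }y^\perp\ \text{ if }a\in\C y.
\end{equation}

\smallskip
\textbf{Claim 1.} For each non-zero $a_0\in Z$, some piece is good at all points of $Y_G$ above $a_0$.

\smallskip
\textbf{Justification.} Suppose first that $\re a_0$ and $\im a_0$ are independent. By (a), (b) and separation, some real linear form $\ell$ vanishes at $a_0$ and is positive on $T$. Choose a complex linear form $\psi$ with $\psi(a_0)=1$ and $\psi(\overline{a_0})=0$. Let $\overline\psi$ have the conjugate coefficients and put $\omega:=\ell\wedge\psi\wedge\overline\psi$. Take $G:=0$ of size one, $\chi_y:=1$ and
\[F_y:=\omega(y,a,\overline b)/\ip ab=\omega(y,\pi_ya,\overline{\pi_yb})/\ip ab.\]
Since $\overline\omega=-\omega$, this has the form \eqref{piece} with a constant hermitian matrix $H_y$. For $a=b=a_0$, its value is $\ell(y)/\|a_0\|^2>0$.

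Otherwise, we can scale $a_0$ so that it is real, and lies in $B$ if $\R a_0$ meets $B$. Let $G$ be a model at $a_0$ and $m$ its degree. Choose a linear form $\nu$ that is positive on $T$, with $\nu(a_0)\ne0$, and with $\nu(a_0)=1$ if $a_0\in B$.

If $a_0\in B$, we first arrange that
\begin{equation}\label{concave}
v^*D^2G(a_0)[\delta,\delta]v<0\quad\text{for all non-zero }v\in\ker G(a_0)\text{ and }\delta\in V\cap\ker\nu.
\end{equation}
For $\eta>0$, set $\Psi:=(G(a_0)+\eta I)^{-1}$ and $\widetilde G:=(\nu^mI-G\Psi)G(\nu^mI-\Psi G)$. Then $\widetilde G$ has odd degree and the same null space at $a_0$ as $G$, and it satisfies (M1) and (M2). With $u:=DG(a_0)[\delta]v$, the inequality $\Psi G(a_0)\Psi\preceq\Psi$ gives
\[\tfrac12v^*D^2\widetilde G(a_0)[\delta,\delta]v\le\tfrac12v^*D^2G(a_0)[\delta,\delta]v-u^*\Psi u.\]
As $\eta\downarrow0$, the right hand side decreases. Its limit is $-\infty$ unless $u=-G(a_0)v_1$ for some $v_1$, and in that case it is the negative coefficient from (M3). By compactness, one $\eta$ makes it negative for all unit vectors $v$ and $\delta$. Replace $G$ by this $\widetilde G$ and $m$ by $3m$.

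Whether or not $a_0\in B$, now put
\[\hat a:=\frac a{\nu(a)},\qquad\hat c:=\frac{\overline b}{\nu(\overline b)},\qquad\sigma:=\frac{\nu(a)\nu(\overline b)}{\ip ab},\]
\[\Lambda(y):=\int_0^1DG(\hat a+s(\hat c-\hat a))[y-\nu(y)\hat a]\,ds,\qquad F_y:=\sigma^m\,\frac{w^*\Lambda(y)v}{\ip vw}.\]
The factor $\sigma^m$ clears the denominators $\nu(a)$ and $\nu(\overline b)$. So $F_y$ is a kernel. It is linear in $y$ and vanishes identically for $y=a$. For $y\in T$ and $\hat y:=y/\nu(y)$, two applications of the fundamental theorem of calculus give
\[\Lambda(\hat y)=G(\hat y)-G(\hat a)-\int_\Delta D^2G[\hat y-\hat a,\hat y-\hat c].\]
Here $\Delta$ is the triangle with vertices $\hat a,\hat c,\hat y$, with the uniform measure of mass $\frac12$ in barycentric coordinates. On $Y_G$, the term $G(\hat a)v$ vanishes. The map $\kappa\colon\xi\mapsto\xi-\nu(\xi)\hat y$ satisfies $\kappa=\kappa\pi_y$, $\hat a-\hat y=\kappa a/\nu(a)$ and $\hat c-\hat y=\kappa\overline b/\nu(\overline b)$. Hence \eqref{piece} holds with the hermitian kernels given by
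\[\chi_y:=\nu(y)^{1-m}\sigma^m,\qquad\xi'^*H_y\xi:=-\frac{\nu(y)\sigma^{m-1}}{\ip vw}\,w^*\Big(\int_\Delta D^2G[\kappa\xi,\kappa\overline{\xi'}]\Big)v.\]

Let $\ba=(a_0,v)\in Y_G$. Since $m$ is odd and $DG(a_0)[a_0]v=0$, the number $F_y(\ba,\ba)$ is a positive multiple of $v^*DG(a_0)[y]v$. By (M2), it is positive if $a_0\notin\C y$. If $a_0\in\C y$, then $\Delta$ collapses to $a_0$. The real symmetric form in \eqref{concave} is negative definite, and so is its hermitian extension to $\ker\nu\subseteq V_\C$. As $\kappa$ maps $y^\perp$ injectively into $\ker\nu$, the matrix $H_y(\ba,\ba)$ is pd on $y^\perp$. This proves Claim 1.

\smallskip
\textbf{Claim 2.} There are pieces $(G_j,F^j,\chi^j,H^j)$ and hermitian scalar kernels $\rho_j(a,b)$ with $\rho_j(a,a)>0$ on $Z\setminus\{0\}$, for $j=1,\ldots,k$, such that $F:=\sum_j\rho_jF^j$ and $H:=\sum_j\rho_jH^j$ satisfy \eqref{good} at all tuples $(a,v_1,\ldots,v_k)$ with $(a,v_j)\in Y_{G_j}$.

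\smallskip
\textbf{Justification.} Condition \eqref{good} is open in $(y,\ba)$. This is clear where $a\notin\C y$. Where $a\in\C y$, we have $y\in B\cap Z$. At nearby pairs, therefore, $G(y)\succeq0$ and $H_y(\ba,\ba)$ is pd on $y^\perp$, so that \eqref{piece} gives $F_y(\ba,\ba)>0$ unless $\pi_ya=0$.

By compactness of $T$ and of projective spaces, the points of $\mathbb P(Z)$ above which a piece is everywhere good form an open set. By Claim 1, finitely many of these sets cover $\mathbb P(Z)$. If the $\rho_j$ are a subordinate continuous partition of unity, then $F$ and $H$ satisfy \eqref{good}. The same openness argument, with the weights as further variables, shows that this persists for all nonnegative weights that are uniformly close to the $\rho_j$. The diagonals of hermitian scalar kernels form a real algebra of functions on $\mathbb P(Z)$ that contains $1$ and separates points. So the Stone-Weierstra\ss{} theorem proves Claim 2.

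\smallskip
We now \textbf{conclude the proof}. The tensors $u=a\otimes v_1\otimes\dots\otimes v_k$ with $(a,v_j)\in Y_{G_j}$ form, together with $0$, the zero set $Y$ of some homogeneous polynomials. Our kernels are restrictions of kernels in $u$ and $u'$. For instance, $a_i\overline{b_l}/\ip ab$ is the scalar product of the $i$-th slice of $u$ and the $l$-th slice of $u'$, divided by $\ip u{u'}$.

Let $T_0$ be a compact neighborhood of $T\cap Z$ in $T$ on which all $G_j$ are psd. For $y\in T_0$, let $g_y$ consist of $k+1$ blocks. The first applies $\pi_y$ to the factor $a$, and the others apply $G_j(y)^{1/2}$ to the factor $v_j$. By \eqref{piece}, $F_y$ has on $Y\times Y$ the form required in Lemma \ref{uniform}, with the matrix kernel
\[\big((\pi_yH_y\pi_y+yy^T)\otimes I\big)\oplus\rho_1\chi_y^1I\oplus\dots\oplus\rho_k\chi_y^kI.\]
On the diagonal, this matrix is pd if $a\in\C y$, and $F_y$ is positive otherwise. So the lemma applies to $T_0$. On the closure of $T\setminus T_0$, the case $a\in\C y$ does not occur, and the lemma applies with $g_y=I$ and the matrix kernel $F_yI$.

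Hence there is an $M$ such that $\ip u{u'}^MF_y$ is psd on $Y$ for all $y\in T$. Write this polynomial as $(u'^{\otimes M})^*A(y)u^{\otimes M}$ with $A$ linear in $y\in V$. Compress the hermitian part of $A(y)$ to the span of all $u^{\otimes M}$ with $u\in Y$. The resulting pencil defines a spectrahedral cone $S\supseteq B$. If $0\ne a\in Z\cap V$, then (M1) provides a non-zero $u\in Y$ above $a$, and $y\mapsto\re F_y(u,u)$ is the required linear form.
\end{proof}

\begin{rem}\label{exact}
Let $Z$ be the complex zero set of a non-constant hyperbolic form $f$ on $\hU$, where $U\ne\{0\}$, and let $e\in B$. Then the cone from Theorem \ref{linearize} satisfies $S\cap\hU\subseteq K(f)$. Indeed, each $y\in\hU\setminus K(f)$ equals $a-\tau e$ with $f(a)=0$ and $\tau>0$. The linear form belonging to $a$ (any of the forms if $a=0$) is positive at $e$ and thus negative at $y$.
\end{rem}

\section{Tying with cords}\label{sec:cords}

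Let again $h$ be the homogenization of $p$. We fix a plane $U\subseteq\R^n$ and write $y=(t,x)=(t,\xi,z)$ with $x=\xi+z$, $\xi\in U$ and $z\in U^\perp$. We also fix $\ep>0$ and a closed cone $B_0\subseteq K$, possibly $\{0\}$, such that \emph{no ruling meets both $\hU$ and $B_0$}. With the convention $0/0=0$, we consider the closed cones
\[B_\ep:=\{(t,x)\mid(t-\ep\|z\|^2/\|x\|,x)\in K\}\qquad\text{and}\qquad B:=B_0\cup B_\ep.\]
Then $B\subseteq K$ and $B\cap\hU=K\cap\hU$.

\subsection{Supporting functionals along a plane curve}

Let $f$ be an irreducible real factor of $h|_{\hU}$ with $f(e)=1$, and let $\mu$ be its multiplicity. Then $f$ is hyperbolic, and $K\cap\hU$ is the intersection of the cones $K(f)$ of all these factors. Call a real zero $a$ of $f$ \emph{ordinary} if its eigenvalue $0$ with respect to $h$ has multiplicity exactly $\mu$. Taking discriminants and resultants with respect to $t$, one sees that all real zeros outside finitely many lines through the origin are ordinary. For ordinary $a$, we define a linear form on $V$ by
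\[\ell_a(y):=\frac{\partial_y\partial_e^{\mu-1}h(a)}{\partial_e^\mu h(a)}.\]

\begin{lem}\label{growth}
For ordinary $a$, the form $\ell_a$ is nonnegative on $K$, has norm at most $c_h$, and restricts to $Df(a)/\partial_ef(a)$ on $\hU$. There is $c>0$, independent of $a$, with
\begin{equation}\label{quad}
\ell_a(y)\ge c\|z\|^2/\|y\|\qquad\text{for all }y\in B\setminus\{0\}.
\end{equation}
\end{lem}

\begin{proof}
The lowest order part of $h|_{\hU}$ at $a$ is a non-zero multiple of $Df(a)^\mu$. This gives the restriction. Take $L$ for $a$ and $y$, and an orthonormal basis $u_1,\ldots,u_\mu$ of $\ker L(a)$. The lowest order part of $h(a+sy+\tau e)$ in $(s,\tau)$ is a non-zero multiple of $\det(\tau I+s(u_i^*L(y)u_j)_{i,j})$. Therefore
\[\ell_a(y)=\frac1\mu\sum_{i=1}^\mu u_i^*L(y)u_i,\]
which proves the first two assertions. As $\ell_a(e)=1$, we get \eqref{quad} on $B_\ep$.

Now let $y\in B_0$ with $z\ne0$. By homogeneity, suppose $\|y\|=\|a\|=1$. Write $y=\alpha a+\beta\delta$ with a unit vector $\delta\perp a$ and $\beta\ge\|z\|$. For each unit vector $u\in\ker L(a)$,
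\[c_h\,u^*L(y)u\ge\|L(y)u\|^2\ge\|z\|^2\|L(\delta)u\|^2.\]
It remains to bound $\|L(\delta)u\|$ away from zero, uniformly in all choices. If this were impossible, we could pass to a limit of the bounded data $a,\delta,y,L(a),L(\delta),u$ in which the two matrices have a common null vector. The identity $h(\alpha a+\beta\delta)=\det(\alpha L(a)+\beta L(\delta))$ in $\alpha$ and $\beta$ survives in the limit. So the limits of $a$ and $\delta$ would span a ruling. It would contain the limits of $a\in\hU$ and $y\in B_0$, contrary to our assumption.
\end{proof}

\subsection{A model for a plane curve}

\begin{pro}\label{curvemodel}
Suppose $\deg f\ge2$ and let $Z\subseteq\hU_\C$ be the zero set of $f$. Then $(B,Z)$ satisfies the hypotheses of Theorem \ref{linearize}.
\end{pro}

\begin{proof}
Being irreducible in three variables and not linear, $f$ has no rulings. So Lemma \ref{pointed}(a) for $f$ gives hypothesis (b). For (a), we take the trace of $h$. It is positive on $B_\ep\setminus\hU$, which lies in the interior of $K$. It is positive on $B_0\setminus\{0\}$ by Lemma \ref{pointed}(b) for $h$, and on $(K\cap\hU)\setminus\{0\}$ by the same lemma for $f$. For (c), we construct one $G$ that is a model at all points.

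\smallskip
\textbf{Step 1: The branches.} Write $f=\det(tI-A(\xi))$ with $A$ linear and hermitian. Use polar coordinates $\xi=\rho\xi_\theta$ on $U$. By Theorem \ref{rellich}, $A(\xi_\theta)=\sum_i\lambda_i(\theta)\Pi_i(\theta)$ with analytic eigenvalues and analytic orthogonal projections of rank one. The points $a_i(\theta):=(\lambda_i(\theta),\xi_\theta,0)$ are ordinary except for isolated $\theta$. Hence $\ell_{i,\theta}:=\ell_{a_i(\theta)}$ is meromorphic in $\theta$. Being bounded, it is analytic on $\R$, and it satisfies \eqref{quad} for all $\theta$. It vanishes at $a_i(\theta)$ and $a_i'(\theta)$ and equals $1$ at $e$. For $y=(t,\rho\xi_\theta,z)$, we thus have
\[\ell_{i,\vartheta}(y)=t-\rho\big(\lambda_i(\vartheta)\cos(\theta-\vartheta)+\lambda_i'(\vartheta)\sin(\theta-\vartheta)\big)+m_i(\vartheta)^Tz\]
with analytic $m_i$. With $\beta_i:=\lambda_i+\lambda_i''$, it follows that
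\begin{equation}\label{derivative}
\partial_\vartheta\ell_{i,\vartheta}(y)=\rho\beta_i(\vartheta)\sin(\vartheta-\theta)+m_i'(\vartheta)^Tz.
\end{equation}
Set $\ph_i(y):=\ell_{i,\theta}(y)=t-\rho\lambda_i(\theta)+m_i(\theta)^Tz$. For $a=a_i(\theta_0)$ and $\delta=(\tau,\alpha\xi_{\theta_0}+\gamma\xi_{\theta_0+\pi/2},\zeta)$, Taylor expansion gives
\begin{equation}\label{taylor}
\ph_i(a+s\delta)=s\,\ell_{i,\theta_0}(\delta)+s^2\big(-\tfrac12\beta_i(\theta_0)\gamma^2+\gamma\,m_i'(\theta_0)^T\zeta\big)+O(s^3).
\end{equation}
If $\delta\in\hU\setminus\R a$, then Lemma \ref{branch} for $f$ applies to this germ. Part (a) and \eqref{quad} show that $\ell_{i,\theta_0}>0$ on $B\setminus\R a$. Part (b) with $\delta=a_i'(\theta_0)$ shows that $\beta_i(\theta_0)>0$ if $a\in B$.

\smallskip
\textbf{Step 2: A model to first order.} For $\xi\ne0$, put $G_1(y):=\sum_i\ph_i(y)\Pi_i(\theta)$. For generic $\xi$, this equals
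\[tI-A(\xi)+(\partial_{(0,0,z)}\partial_e^{\mu-1}h)(A(\xi),\xi,0)\cdot(\partial_e^\mu h)(A(\xi),\xi,0)^{-1}.\]
The last summand is linear in $z$. Its coefficients are bounded rational functions of the two variables $\xi$, homogeneous of degree zero. In lowest terms, their denominators have no real zeros apart from the origin. So $qG_1$ is a matrix polynomial for some positive definite binary form $q(\xi)$. It is hermitian, homogeneous of odd degree, and singular on $Z\cap V$.

Let $a=(t_0,\xi_{\theta_0},0)\in Z\cap V$ and $J:=\{i\mid a_i(\theta_0)=a\}$. For $v\in\ker G_1(a)$, Remark \ref{diagonal} and \eqref{taylor} give
\[v^*DG_1(a)[y]v=\sum_{i\in J}\|\Pi_i(\theta_0)v\|^2\ell_{i,\theta_0}(y).\]
Thus $G_1$ satisfies (M2).

\smallskip
\textbf{Step 3: A correction of second order.} Let $\Gamma$ be the compact set of points of $B\cap Z$ with $\rho=1$. The shift $\theta\mapsto\theta+2\pi$ only permutes the branches. So there is $\eta>0$ with $\beta_i(\theta)\ge\eta$ whenever $a_i(\theta)\in\Gamma$. After decreasing $c$, we have $\ell_{i,\vartheta}(y)\ge4c\|z\|^2$ for all $i$, all $\vartheta$ and all $y\in B$ near $\Gamma$. For $a=(t_0,\xi_{\theta_0},0)\in\Gamma$, set
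\[N_a(z):=\sum_i\frac{(m_i'(\theta_0)^Tz)^2}{2\max\{\beta_i(\theta_0),\eta\}}\Pi_i(\theta_0)+2c\|z\|^2I.\]
This depends continuously on $a$. By hypothesis (a), no two points of $\Gamma$ are proportional. Hence $a/\|a\|\mapsto\|a\|N_a$ extends to an odd continuous function on the unit sphere, and this can be approximated uniformly by forms of odd degree. We obtain a hermitian matrix polynomial $N(y,z)$, homogeneous of some degree $2k-1$ in $y$ and of degree two in $z$, with
\[\big\|\,\|a\|^{-2k}N(a,z)-N_a(z)\big\|\le c\|z\|^2\qquad(a\in\Gamma,\ z\in U^\perp).\]
With $z$ again the last component of $y$, put
\[G_2(y):=G_1(y)-\|y\|^{-2k}N(y,z)\qquad\text{and}\qquad G:=q\|y\|^{2k}G_2.\]
Then $G$ is a hermitian matrix polynomial, homogeneous of odd degree. The correction vanishes to second order on $\hU$. So $G$ is still singular on $Z\cap V$ and satisfies (M2). It remains to check semidefiniteness and (M3) for $G_2$ at a point $a\in\Gamma$. Below, $\beta_i$, $m_i'$ and $\Pi_i$ are evaluated at $\theta_0$.

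Let $y\in B$ tend to $a$. For $i\in J$, take $\vartheta:=\theta-m_i'^Tz/\beta_i$. Integrating \eqref{derivative} yields
\[4c\|z\|^2\le\ell_{i,\vartheta}(y)=\ph_i(y)-\frac{(m_i'^Tz)^2}{2\beta_i}+o(1)\|z\|^2.\]
For $i\notin J$, we have $\ph_i(a)>0$ because $a\in K(f)$. Together, these give $G_1(y)\succeq N_a(z)+(2c-o(1))\|z\|^2I$. Hence $G_2(y)\succeq(c-o(1))\|z\|^2I$, and (M1) follows.

Finally, let $\delta,v,v_1$ be as in (M3) for $G_2$. They satisfy the same assumption for $G_1$. By Remark \ref{diagonal} and \eqref{taylor}, the coefficient in question is at most
\[-\sum_{i\in J}\|\Pi_iv\|^2\frac{(\beta_i\gamma-m_i'^T\zeta)^2}{2\beta_i}-c\|\zeta\|^2\|v\|^2.\]
This is negative unless $\zeta=0$ and $\gamma=0$, that is, unless $\delta\in\spn(a,e)$. But the same remark gives $\ell_{i,\theta_0}(\delta)=0$ for some $i\in J$. So this would force $\delta\in\R a$, which is excluded.
\end{proof}

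\subsection{The wrapping theorems for planes}

\begin{pro}\label{oneplane}
There is a spectrahedral cone $S\supseteq B_0\cup B_\ep$ with $S\cap\hU=K\cap\hU$.
\end{pro}

\begin{proof}
For each factor $f$, there is a spectrahedral cone $S_f\supseteq B$ with $S_f\cap\hU\subseteq K(f)$. If $f$ is linear, take $\{\ell_a\ge0\}$ for an ordinary $a$. Otherwise, use Proposition \ref{curvemodel}, Theorem \ref{linearize} and Remark \ref{exact}. The intersection $S$ of the $S_f$ satisfies $S\cap\hU\subseteq K\cap\hU\subseteq B\subseteq S$.
\end{proof}

\begin{thm}\label{cords}
Let $p$ be a real zero polynomial and let $U_1,\ldots,U_k\subseteq\R^n$ be planes. Suppose that no ruling meets both $K$ and one of the $\hU_i$. Then $C(p)$ is contained in a spectrahedron that coincides with it on $U_1\cup\dots\cup U_k$.
\end{thm}

\begin{proof}
Apply Proposition \ref{oneplane} to each $U_i$ with $B_0=K$, intersect the resulting cones, and set $t=1$.
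\end{proof}

\begin{thm}\label{secondorder}
Let $p$ be any real zero polynomial, $U\subseteq\R^n$ any plane and $\ep>0$. Then there is a spectrahedron $S$ with $S\cap U=C(p)\cap U$ and
\[\frac x{1+\ep\dist(x,U)^2}\in S\qquad\text{for all }x\in C(p).\]
\end{thm}

\begin{proof}
Let $\lambda(x)$ be the largest root of $h(\cdot,x)$, so that $K=\{t\ge\lambda(x)\}$. Choose $r>0$ with $\lambda(x)\le\frac12$ for $\|x\|\le r$, and put $\ep':=\min\{\ep r,\frac1{2r}\}$. Distinguishing the cases $\|x\|\le r$ and $\|x\|>r$, we find
\[\lambda(x)+\ep'\|z\|^2/\|x\|\le1+\ep\|z\|^2\qquad(x\in C(p)).\]
This says that $(1+\ep\|z\|^2,x)\in B_{\ep'}$. Apply Proposition \ref{oneplane} with $\ep'$ and $B_0=\{0\}$, and set $t=1$.
\end{proof}

\begin{rem}
Theorem \ref{secondorder} extends to planes $U_1,\ldots,U_k$, with the error $\ep\max_i\dist(x,U_i)^2$, provided that for $i\ne j$ no ruling meets both $\hU_i$ and $K\cap\hU_j$. For $U_i$, take $B_0=\bigcup_{j\ne i}K\cap\hU_j$ in the proof, and then intersect the $k$ spectrahedra.
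\end{rem}

\section{Tying with ribbons in every degree}\label{sec:ribbons}

\subsection{Symmetric matrices outside codimension three}

\begin{df}
A point $x_0\in\R^n\setminus\{0\}$ is \emph{symmetrizable} if there are square matrices $H$ and $A$ of real rational functions of $x$, defined at $x_0$ and homogeneous of degrees $0$ and $1$, such that
\begin{itemize}
\item $H$ and $HA$ are symmetric,
\item $H(x_0)\succ0$ and $H$ is psd wherever it is defined, and
\item $\det(tI-A)$ is a polynomial with the same irreducible factors as $h$.
\end{itemize}
We denote by $\Sigma$ the set of all other points of $\R^n$, including $0$.
\end{df}

The proof below uses trace forms and the absence of real ramification in the manner of Hanselka \cite{han}. See also \cite{hk}.

\begin{pro}\label{sigma}
$\Sigma$ is contained in a real algebraic cone of dimension at most $\max\{n-3,0\}$. If $x_0\ne0$ and $h(\cdot,x_0)$ has only simple roots, then $x_0\notin\Sigma$.
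\end{pro}

\begin{proof}
Using block diagonal matrices, we may suppose that $h$ is irreducible. We work in one of the charts $x_j=1$ and homogenize afterwards. Let $R$ be the polynomial ring in the remaining $x_i$, and $F$ its field of fractions. Let $\mathcal O$ be the integral closure of $R$ in the field $E:=F[t]/(h)$. At a generic real point, all conjugates of an element of $E$ take real values. Hence the form
\[b(\sigma,\tau):=\sum_{i=1}^m\Tr_{E/F}(\sigma_i\tau_i)\qquad\text{on }E^m\]
has, in any $F$-basis, a Gram matrix $H$ that is psd wherever it is defined. If $A$ is the matrix of multiplication by $t$, then $HA$ is symmetric and $\det(tI-A)=h^m$. For $m=1$ and the basis $1,t,\ldots,t^{d-1}$, the determinant of $H$ is the discriminant of $h$. This proves the second assertion.

We claim that a prime ideal $(\pi)\ne0$ of $R$ with formally real residue field is unramified in $\mathcal O$. Let $\sigma\in\mathcal O$ lie in all primes above $(\pi)$. It is nilpotent modulo $\pi$ in $\mathcal O_{(\pi)}$, so $\pi$ divides the nonnegative polynomial $\Tr(\sigma^2)$. The smooth real zeros of $\pi$ are Zariski dense in its hypersurface \cite[Theorem 4.5.1]{bcr}. Hence $\pi^2$ divides $\Tr(\sigma^2)$. The $l$-th elementary symmetric function of the conjugates of $\sigma$ lies in $R$ and is bounded at real points by a constant times $\Tr(\sigma^2)^{l/2}$. By the same density, it is divisible by $\pi^l$. Thus $\sigma/\pi\in\mathcal O$. So $\pi\mathcal O_{(\pi)}$ is a radical ideal, as claimed.

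For a height one prime $\mathfrak q$ of $\mathcal O$, let $\varpi$ be a uniformizer of $\mathcal O_{\mathfrak q}$ and $\delta$ the exponent of the different. Only finitely many $\mathfrak q$ have $\delta\ne0$. By the claim, $-1$ is a sum of squares in their residue fields. If $m$ is a large power of two, the sum of $m$ squares is an isotropic Pfister form over these fields, and hence an orthogonal sum of hyperbolic planes \cite[Chapter X, \S1]{lam}.

We choose lattices $M_{\mathfrak q}\subseteq E^m$ that are self-dual for the standard bilinear form with values in $\varpi^{-\delta}\mathcal O_{\mathfrak q}$. If $\delta$ is even, take $\varpi^{-\delta/2}\mathcal O_{\mathfrak q}^m$. If $\delta$ is odd, let $N\subseteq\mathcal O_{\mathfrak q}^m$ be the preimage of a totally isotropic subspace of dimension $m/2$ over the residue field. The standard dual of $N$ is $\varpi^{-1}N$, so we can take $\varpi^{-(\delta+1)/2}N$.

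The intersection $M$ of all $M_{\mathfrak q}$ is a finitely generated $\mathcal O$-module with these localizations, and it is reflexive over $R$ \cite[Chapter VII, \S4]{bou}. By the definition of the different, $b$ is unimodular on $M$ at each height one prime of $R$. In particular, it takes values in $R$. Reflexive modules over regular local rings of dimension at most two are free. So $M$ is locally free outside a closed set of codimension at least three. At a real point $x_0$ outside this set, take a local basis of $M$. Then $H$ and $A$ are defined at $x_0$. The determinant of $H$ lies in no height one prime of the local ring and is therefore a unit. Hence $H(x_0)\succ0$.
\end{proof}

\subsection{The wrapping theorem for subspaces}

\begin{thm}\label{ribbons}
Let $p$ be a real zero polynomial and let $U_1,\ldots,U_k\subseteq\R^n$ be subspaces of dimension at least two. Suppose that no ruling meets both $K$ and one of the $\hU_i$, and that $U_i\cap\Sigma=\{0\}$ whenever $\dim U_i\ge3$. Then $C(p)$ is contained in a spectrahedron that coincides with it on $U_1\cup\dots\cup U_k$.
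\end{thm}

\begin{proof}
By Theorem \ref{cords}, and since we can intersect spectrahedra, it suffices to treat one subspace $U$ with $U\cap\Sigma=\{0\}$. Let $Z$ be the zero set of $h$ in $\hU_\C$. In view of Remark \ref{exact}, we only have to verify the hypotheses of Theorem \ref{linearize} for $(K,Z)$. Lemma \ref{pointed} gives (a) and (b).

Let $0\ne a=(t_0,x_0)\in Z\cap V$. Then $x_0\ne0$, so $x_0$ is symmetrizable. Choose $H$ and $A$ accordingly, and a form $q(x)$ with $q(x_0)\ne0$ that clears the denominators of $H$ and $HA$. The symmetric matrix polynomial $G:=q^2H(tI-A)$ is homogeneous of odd degree. For $x$ in a dense open set containing $x_0$,
\[G=(qH^{1/2})\,(tI-H^{1/2}AH^{-1/2})\,(qH^{1/2}).\]
The middle factor is symmetric and analytic there. Up to multiplicities, its eigenvalues are those of $(t,x)$ with respect to $h$. By continuity, $G$ is psd on $K$ and singular at all real zeros of $h$. This gives (M1).

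By Theorem \ref{rellich}, Remark \ref{diagonal} applies on each line $a+s\delta$, with germs satisfying $h(a+s\delta-\ph_i(s)e)=0$. If $\delta\notin\R a$ and one of $a$ and $\delta$ lies in $K$, then $\spn(a,\delta)$ meets both $\hU$ and $K$ and is thus no ruling. So parts (a) and (b) of Lemma \ref{branch} give (M2) and (M3).
\end{proof}

\begin{cor}\label{generic}
Let $n\ge3$ and suppose that no ruling meets $K$. Then there is a non-empty Zariski open set of three-dimensional subspaces of $\R^n$ such that $C(p)$ can be wrapped along every finite union of such subspaces and arbitrary planes.
\end{cor}

\begin{proof}
A generic three-dimensional subspace does not meet a given algebraic cone of dimension at most $n-3$.
\end{proof}

If $h$ is irreducible and strictly hyperbolic of degree at least two, then $\Sigma=\{0\}$ by Proposition \ref{sigma}, and no ruling meets $K$ \cite[Lemma 2.1]{kn}. Theorem \ref{ribbons} for $U_1=\R^n$ is then the theorem of \cite{kn}.

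\section{The scope of the theorems}

\subsection{Wrapping a set that is not a spectrahedron}

\begin{ex}\label{nonspec}
By \cite{ope}, there is a hyperbolic form $g(t,x)=\prod_{i=1}^d(t-\lambda_i(x))$ whose cone $\{t\ge\lambda(x)\}$, where $\lambda:=\max_i\lambda_i$, is not spectrahedral. With one more variable $s$, put
\[p(s,x):=g(1-s^2-\|x\|^2,x).\]
Then $p(\tau s,\tau x)=\prod_i(1-\tau\lambda_i(x)-\tau^2(s^2+\|x\|^2))$ has only real roots $\tau$. So $p$ is a real zero polynomial, and $C(p)=\{\lambda(x)\le1-s^2-\|x\|^2\}$. Every ruling meets the hyperplane at infinity, and the leading form $\pm(s^2+\|x\|^2)^d$ of $p$ is definite. Hence there are no rulings, and Corollary \ref{generic} applies.

However, $C(p)$ is not a spectrahedron. Its tangent cone at $(-1,0)$ is $\{2s\ge\lambda(x)\}$, which is not spectrahedral. The tangent cone of a spectrahedron $\{M\succeq0\}$ with $M(0)=I$ at a boundary point $a$ is always spectrahedral, since it is defined by the compression of the linear part of $M$ to $\ker M(a)$.
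\end{ex}

\subsection{The exponent two is optimal}

The idea of building a determinant from a nonnegative biquadratic form comes from \cite{ope}. We use the form given by the quaternionic Cauchy-Schwarz inequality, which is known not to be a sum of squares \cite{gt}. The proof needs neither result.

\begin{pro}\label{sharp}
There are a real zero polynomial $p$ and a plane $U$ with the following property. If $\omega\ge0$ and $\omega(r)=o(r^2)$ as $r\to0$, then no spectrahedron $S$ with $S\cap U=C(p)\cap U$ contains $x/(1+\omega(\dist(x,U)))$ for all $x\in C(p)$.
\end{pro}

\begin{proof}
Let $\HH$ be the quaternions, with units $\mathbf i$ and $\mathbf j$. On $\R^8=\HH^2$, set $(y|w):=\overline{y_1}w_1+\overline{y_2}w_2$ and
\[Q(y)w:=\|y\|^2w-y\,(y|w).\]
Then $Q(y)$ is a real psd matrix, quadratic in $y$, and $Q(y)w=0$ for $y\in w\HH$. We write $Q(\cdot,\cdot)$ for its symmetric polarization. Consider the convex set
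\[C:=\{(X,y)\mid X\in\R^{8\times8}\text{ symmetric},\ y\in\R^8,\ X\succeq Q(y)\}.\]

Put $g:=1+s\mathbf i$, $q:=s^2+s^3\mathbf j$ and $v:=(g,qg)=\sum_{r=0}^4s^rf_r$. The vectors $f_0,\ldots,f_4$ are linearly independent. Extend them to a basis of $\R^8$ with dual basis $\psi_0,\ldots,\psi_7$. The quadratic form
\[P(s)=P_0+sP_1+s^2P_2:=\sum_{r=0}^3(\psi_{r+1}-s\psi_r)^2+\psi_5^2+\psi_6^2+\psi_7^2\]
is psd with null space $\R v$. Let $\eta:=(0,1)\in\HH^2$ and $X_2:=P_2+Q(\eta)$. Then $X_2\succeq0$ and $v^TX_2v>0$. On the affine plane
\[U:=\{(P_0+sP_1+tX_2,s\eta)\mid s,t\in\R\},\]
we have $X-Q(y)=P(s)+(t-s^2)X_2$. So $C\cap U$ is given by $t\ge s^2$. Let $a(s)$ be the boundary point with $t=s^2$. We move the origin to $o:=(P_0+X_2,0)\in U$, where $X-Q(y)\succ0$, and let $p$ be $\det(X-Q(y))$, normalized at $o$. If $P_0+X_2+\tau X-\tau^2Q(y)$ has a complex null vector, then $\tau$ is a root of a real polynomial $c_0+c_1\tau-c_2\tau^2$ with $c_0>0$ and $c_2\ge0$, and hence real. So $p$ is a real zero polynomial, and $C(p)=C$.

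Assume that $S=\{M\succeq0\}$ exists, with $M$ real symmetric and $M(o)=I$. Let $M_1$ be the linear part of $M$. Then $M(x)+\omega(\dist(x,U))I\succeq0$ on $C$, and we may take $\omega(0)=0$. Each $M(a(s))$ is singular, so Theorem \ref{rellich} provides analytic unit vectors $u(s)\in\ker M(a(s))$.

Call $\delta=(X,y)$ \emph{flat at $s$} if $y\in v\HH$ and $Xv=2sQ(\eta,y)v$. In this case $P(s)+\tau(X-2sQ(\eta,y))-\tau^2Q(y)$ annihilates $v$, and is therefore psd for small $|\tau|$. So $a(s)+\tau\delta\in C$, and
\[M(a(s))+\tau M_1(\delta)+o(\tau^2)I\succeq0.\]
Testing with $u=u(s)$ gives $u^TM_1(\delta)u=0$. Testing with $u-c\tau M_1(\delta)u$ for a small $c>0$ then gives $M_1(\delta)u=0$.

From now on, a prime denotes evaluation at a second parameter $s'$. The linear form $\Lambda:=u'^TM_1(\cdot)u$ is analytic in $(s,s')$, and it vanishes on all directions that are flat at $s$ or at $s'$. In particular, $\Lambda(X,0)=0$ if $Xv=0$ or $Xv'=0$. As $v$ and $v'$ are independent for $s\ne s'$ and never zero, we get $\Lambda(X,0)=\kappa\,v'^TXv$ with an analytic function $\kappa$. At $s=s'=0$, we have $\Lambda(X_2,0)=u^T(M(o)-M(a(0)))u=1$. So $\kappa(0,0)\ne0$.

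Set $b(y):=2v'^TQ(\eta,y)v$. The flat directions $(2sQ(\eta,y),y)$ show that $\Lambda(0,y)=-s\kappa b(y)$ on $v\HH$. Likewise, $\Lambda(0,y)=-s'\kappa b(y)$ on $v'\HH=\{y_2=q'y_1\}$. Near $(0,0)$, there is thus an analytic $\HH$-valued function $w$ with
\[\Lambda(0,y)/\kappa+s'b(y)=\re(w(y_2-q'y_1)),\]
and this equals $(s'-s)b(y)$ on $v\HH$. For $\xi\in\HH$, the definition of $Q$ gives
\[2Q(\eta,v\xi)v=-(Q(v)\eta)\overline\xi=-|g|^2(-\overline q,1)\overline\xi,\]
so that $b(v\xi)=|g|^2\re((q-q')g'\xi)$. Consequently,
\[w(q-q')g=(s'-s)|g|^2(q-q')g'.\]
Write $q-q'=(s-s')(\alpha+\beta\mathbf j)$ with $\alpha:=s+s'$ and $\beta:=s^2+ss'+s'^2$. For $s\ne s'$, we obtain
\[w=(s'-s)(\alpha+\beta\mathbf j)\big(1+ss'+(s'-s)\mathbf i\big)(\alpha+\beta\mathbf j)^{-1}.\]
The $\mathbf{ji}$-component of $w$ is therefore $2(s-s')^2\alpha\beta/(\alpha^2+\beta^2)$. On the complex curve $\alpha=\sqrt{-1}\,\beta$, which passes through the origin with tangent $s'=-s$, the denominator vanishes identically and the numerator does not. So $w$ is not analytic at the origin, a contradiction.
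\end{proof}

\end{document}
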